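# A Cube-Root Exponent for Recursively Local-Global Functions and Acyclic Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursively local-global (RLG) functions on hyperstructures are an abstraction of strategy evaluation in infinite games. Björklund, Sandberg, and Vorobyov showed that such a function, in dimension $d$ and with $m$ facets, can be maximized in expected time $2^{O(\sqrt{d\log(m/\sqrt d)}+\log m)}$. The improvements published since then keep the factor $\sqrt d$ in the exponent, even on hypercubes.

We give a Las Vegas algorithm with expected running time $2^{O(d^{1/3}\log^{22}d)}\cdot\mathrm{poly}(m)$, where comparing the values of two neighboring vertices counts as one step. The values may be partially ordered, and only neighbors are ever compared. The same bound therefore holds for finding the sink of an acyclic unique sink orientation of a cube or a grid.

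The analysis measures a subproblem by the probability that some improvement survives a random deletion of choices. The algorithm makes this probability very small by solving a large family of similar subproblems, only a few of which are expensive.

## Contents

1. Introduction
2. Preliminaries
3. Three Lemmas on Random Sets
4. A Measure of Progress
5. The Algorithm
6. Correctness
7. Complexity
8. Conclusions

## 1 Introduction

Strategy improvement solves a game by repeatedly changing the choices of one player. It works because a strategy that no single switch improves is optimal, in the game and in each of its subgames. A basic question is how fast an optimum can be found from this property alone.

Björklund, Sandberg, and Vorobyov [3] formalized the question as the maximization of a *recursively local-global* (RLG) function on a *hyperstructure*, a product of $d$ finite sets with $m$ elements in total. The class contains the completely unimodal (CU) and the completely local-global (CLG) functions. Building on Kalai [11], Matoušek, Sharir, and Welzl [14], and Ludwig [13], they obtained the expected running time $2^{O(\sqrt{d\log(m/\sqrt d)}+\log m)}$. Later work has gone in three directions.

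**1. Upper bounds** have mostly been stated for acyclic unique sink orientations (AUSOs) [19], in which only the direction of each edge is visible. Hansen and Zwick [9] obtained the bound $2^{O(\sqrt{d\log(m/d)})}$ for $m\ge 2d$, and Zwick [20] proved it for a simpler algorithm. On hypercubes, Gärtner's bound $\exp(2\sqrt d)$ [7] was recently lowered to $\exp(\sqrt{(2+o(1))d})$ by Hansen and Zwick [10]. These are the best published bounds that we know of.

**2. Lower bounds** show that the abstract problem is not polynomial. Baligács, Disser, and Mosis [2] proved that randomized algorithms need $d^{\Omega(\log d)}$ queries on AUSOs of the $d$-cube.

**3. Concrete games** now have algorithms that use their graphs and numbers. Parity games were solved in quasipolynomial time in [4], and strongly polynomial bounds have since been given for mean payoff games; see [6]. Simple stochastic games can be solved in time quasipolynomial in the input length [15, 18]. These algorithms do not address the abstract problem.

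In this paper we lower the exponent for the abstract problem from $1/2$ to $1/3$. We prove (Theorem 7.2) that every RLG-function of dimension $d\ge2$ can be maximized in expected time

$$2^{O(d^{1/3}\log^{22}d)}\cdot\mathrm{poly}(m),$$

given an oracle that compares the values of two neighbors. The same bound holds for AUSOs of cubes and grids (Corollary 7.3). The improvement is asymptotic: the constants are very large, and we have not optimized the power of the logarithm. The algorithm often returns to earlier vertices, so it is not a pivoting rule.

The classical analysis counts the choices shared by all vertices better than the current one. We use in addition the probability that some better vertex survives when each choice is deleted with probability $p$. Unless the current vertex is optimal, this probability is at least $(1-p)^d$. For $p\approx d^{-1/3}$ and $r\approx d^{1/3}$, it can therefore drop by a factor $2^{r}$ only about $d^{1/3}$ times. Deleting a $p$-fraction of the choices can also be done only about $d^{1/3}$ times, up to logarithmic factors. Three ideas turn this into an algorithm.

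First, to obtain one such drop we delete a random set $K$ and dominate every subproblem obtained by putting back $r$ elements of $K$. There are about $|K|^r$ such subproblems. After solving the union of a small sample of them, we can solve most of the others cheaply.

Second, successive drops must multiply. This requires a structure from which a large random set has already been deleted, but the sets we delete are biased by the sampling. We show that polylogarithmically many biased deletions are as good as one unbiased deletion.

Third, we need a vertex at least as good as all those found, although distant vertices cannot be compared. Among any three vertices, two span a substantially smaller substructure, and we replace them by its maximum.

Several tools come from earlier work. The sampling arguments in Lemmas 2.4 and 3.1 are those of Clarkson [5] and Gärtner and Welzl [8]. Lemma 3.2 adapts the minimal fragment argument of Park and Pham [16], which grew out of [1]. Section 6.3 uses the hidden dimension of [14]. Repeatedly discarding a constant fraction of the candidates is in the spirit of the halving algorithm [12], and our budgets resemble the precision parameters of Parys [17].

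**Outline.** Section 2 gives the definitions and reduces the problem to $m\le7d^2$. Section 3 proves three probabilistic lemmas. The measure of progress is introduced in Section 4 and the algorithm in Section 5. Sections 6 and 7 establish correctness and running time.

## 2 Preliminaries

### 2.1 Hyperstructures and RLG-Functions

We use the setting of [3], written in terms of sets.

**Definition 2.1 (Hyperstructure)** A *hyperstructure* of dimension $d$ is a product $\mathcal P_1\times\dots\times\mathcal P_d$ of disjoint nonempty finite sets. Put $H=\bigcup_j\mathcal P_j$ and $m=|H|$. Each element of $H$ defines a facet, so $m$ is called the number of facets. A *vertex* is a subset of $H$ with exactly one element in each $\mathcal P_j$. The *distance* of two vertices is the number of coordinates in which they differ, and *neighbors* have distance one. If $G\subseteq H$ contains a vertex, the vertices contained in $G$ form a *substructure*, also denoted by $G$. □

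Coordinates with a single element are allowed. We write $G+e$ for $G\cup\{e\}$ and $G-e$ for $G\setminus\{e\}$.

**Definition 2.2 (RLG-Function)** Let $f$ map the vertices to a partially ordered set, with comparable values on neighbors. It is *recursively local-global* if the following holds in every substructure $G$: whenever $v\subseteq G$ has no strictly better neighbor in $G$, we have $f(v)\ge f(u)$ for all vertices $u\subseteq G$. Such a $v$ is called a *maximum of $G$*. □

A *comparison* asks whether $f(u)<f(u')$ for two neighbors $u,u'$. This is our only access to $f$. A comparison and a random choice from a finite set each count as one step. Whether a vertex is a maximum of $G$ can be tested with $|G|-d$ comparisons.

**Convention 2.3** In the analysis we assume that $f$ is real-valued. To justify this, compose $f$ with a strictly increasing map from its finite image to $\mathbb R$. Since neighbors are comparable, this changes no answer to a comparison and no set of maxima. For $X\subseteq H$, let $w(X)$ be the largest value of a vertex contained in $X$, or $-\infty$ if there is none. A *$p$-random subset* contains each element independently with probability $p$. We write $\log$ for $\log_2$. □

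### 2.2 Reduction to Few Facets

The following is Clarkson's reweighting algorithm [5]. We include the proof for completeness.

**Lemma 2.4** *For $m\ge2$, a maximum of $H$ can be found in an expected number of $O(d\log m)$ iterations. Each iteration computes a maximum of one substructure with at most $7d^2$ facets, makes at most $m$ further comparisons, and takes $\mathrm{poly}(m)$ further time.*

**Proof.** Fix a vertex $v_0$ and give every element weight 1. In each iteration, draw $6d^2$ elements independently with probabilities proportional to the weights. Let $X$ consist of these elements and those of $v_0$, and compute a maximum $y$ of $X$. Let $V$ be the set of all $e$ such that switching $y$ to $e$ improves it. If $V$ is empty, return $y$. Otherwise, if $V$ has at most a $1/(3d)$ fraction of the total weight, double the weights in $V$.

By the RLG property, $e\in V$ if and only if $w(X+e)>w(X)$. Among $6d^2+1$ draws, at most $d$ have the property that omitting the draw lowers $w$, since each must be the only copy of an element of a fixed maximum. By symmetry, the expected relative weight of $V$ is at most $1/(6d)$. So an iteration stops or doubles with probability at least $1/2$.

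Fix a maximum $v^*$ of $H$. If $V\ne\emptyset$, then $y$ has a better neighbor in $y\cup v^*$, so $V$ meets $v^*$. After $t$ doublings we thus have $2^{t/d}\le m(1+1/(3d))^t$, which gives $t=O(d\log m)$. □

## 3 Three Lemmas on Random Sets

Let $\omega$ be a real function on the subsets of a finite set. Denote by $\beta_a(Z)$ the subset of $Z$ of size at most $a$ that maximizes $\omega$, with ties broken by a fixed order on all subsets. Clearly,

$$\beta_a(Z)\subseteq Z'\subseteq Z\quad\Longrightarrow\quad\beta_a(Z')=\beta_a(Z).\tag{1}$$

The first lemma says that one more sample contributes little to the best small subset.

**Lemma 3.1 (Exchange)** *Let $J_1,\dots,J_M,J$ be independent and identically distributed random sets, and let $Q=J_1\cup\dots\cup J_M$. Then $\mathbb E\,|\beta_a(Q\cup J)\setminus Q|\le a/M$.*

**Proof.** For each of the $M+1$ sets, count the elements of $\beta_a(Q\cup J)$ that belong to it and to none of the others. These counts have equal expectations, and their sum is at most $a$. □

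The second lemma turns the domination of small subsets into a bound on a survival probability. It holds for all $X$ and $t$ simultaneously, which lets the algorithm choose them after seeing $K$.

**Lemma 3.2 (Small Witnesses)** *Let $n,a\ge1$ be integers, let $|A|\le2^n$, and let $\omega:2^A\to\mathbb R$ be nondecreasing. Suppose that $0<64nq\le p\le1$. With probability at least $1-2^{-a}$, a $q$-random subset $K$ of $A$ has the following property for all $X\subseteq K$ and all real $t$. If*

$$\omega((A\setminus K)\cup T)\le t\quad\text{for every }T\subseteq X\text{ with }|T|\le a,$$

*then, for a fresh $p$-random subset $R$ of $A$,*

$$\Pr_R\big[\omega\big(((A\setminus K)\cup X)\setminus R\big)>t\big]\le2^{-a}.$$

**Proof.** Generate $K$ together with auxiliary sets. Each element of $A$ independently goes to $K$ with probability $q$, to each of $E_1,\dots,E_n$ with probability $32q$, and to $W_0$ otherwise. Put $W_i=W_0\cup E_1\cup\dots\cup E_i$, so that $W_n=A\setminus K$, and put $a_i=2^{n-i}a$. For $1\le i\le n$, let $\beta^{(i)}$ be the map $\beta_{a_{i-1}}$ for the function $Z\mapsto\omega(W_{i-1}\cup Z)$. Let $\mathcal E_i$ be the event that some $T\subseteq K$ satisfies

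$$|T|>a_i\quad\text{and}\quad T\subseteq\beta^{(i)}(E_i\cup T).$$

*1. The events are rare.* Condition on $W_0$ and on all $E_j$ with $j\ne i$. This fixes $\beta^{(i)}$ and $V=E_i\cup K$, and $E_i$ is a $(32/33)$-random subset of $V$. For $T\subseteq Z\subseteq V$ we have $\Pr[E_i=Z\setminus T]=32^{-|T|}\Pr[E_i=Z]$. Summing over the possible values $Z$ of $E_i\cup T$ gives

$$\Pr[\mathcal E_i]\le\sum_{Z\subseteq V}\Pr[E_i=Z]\sum_{T\subseteq\beta^{(i)}(Z),\ |T|>a_i}32^{-|T|}\le2^{2a_i}\,32^{-a_i}=8^{-a_i}.$$

Hence $\mathcal E=\bigcup_i\mathcal E_i$ has probability at most $\frac87\,8^{-a}\le4^{-a}$. By Markov's inequality, with probability at least $1-2^{-a}$ the set $K$ satisfies $\Pr[\mathcal E\mid K]\le2^{-a}$. Fix such a $K$, and let $X,t$ satisfy the hypothesis.

*2. Outside $\mathcal E$ we have $\omega(W_0\cup X)\le t$.* Put $T_0=X$, so that $|T_0|\le a_0$. Given $T_{i-1}\subseteq X$ of size at most $a_{i-1}$, let $C=\beta^{(i)}(E_i\cup T_{i-1})$ and $T_i=C\cap K\subseteq T_{i-1}$. Since $T_{i-1}$ is a candidate for $C$,

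$$\omega(W_i\cup T_i)\ge\omega(W_{i-1}\cup C)\ge\omega(W_{i-1}\cup T_{i-1}).$$

By (1), $\beta^{(i)}(E_i\cup T_i)=C\supseteq T_i$. As $\mathcal E_i$ does not occur, $|T_i|\le a_i$. In the end $|T_n|\le a$, and so $\omega(W_0\cup X)\le\omega(W_n\cup T_n)\le t$.

*3. Comparison with $R$.* Given $K$, the union of the $E_i$ is a random subset of $A\setminus K$ with parameter $32nq/(1-q)\le p$. We may couple it to lie inside $R$. Then $((A\setminus K)\cup X)\setminus R\subseteq W_0\cup X$, so the probability in question is at most $\Pr[\mathcal E\mid K]\le2^{-a}$. □

The third lemma will be applied to a random set from which an opponent has removed some elements.

**Lemma 3.3 (Scanning)** *Let $Y$ be a finite ordered set and $0<q<1$. Let $S$ be a random subset of $Y$ such that $\Pr[S=T]\le q^{|T|}$ for all $T$, and $q|Y|/2\le\mathbb E|S|\le q|Y|$. For $e\in Y$, let $\pi_e$ be the conditional probability of $e\in S$, given which of the elements before $e$ belong to $S$. Then the expected number of $e$ with $\pi_e\ge q/4$ is at least $2^{-27}|Y|$.*

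**Proof.** Assume $Y\neq\emptyset$. By the first hypothesis, the entropy of $S$ in natural units is at least $\mathbb E|S|\ln(1/q)=\mathbb E\sum_e\pi_e\ln(1/q)$. By the chain rule, it is at most $\mathbb E\sum_e(\pi_e\ln(1/\pi_e)+\pi_e)$. Thus $\mathbb E\sum_e\pi_e\ln(\pi_e/q)\le\mathbb E|S|$.

Let $\xi=\pi_e/q$ for an independent uniform $e\in Y$. Then $\mathbb E\,\xi\ge1/2$ and $\mathbb E[\xi\ln\xi]\le1$. Since $\xi\ln\xi\ge-1$ and $\ln2^{24}\ge16$, values above $2^{24}$ contribute at most $1/8$ to $\mathbb E\,\xi$. Values below $1/4$ contribute at most $1/4$. Therefore $2^{24}\Pr[\xi\ge1/4]\ge1/8$. □

## 4 A Measure of Progress

### 4.1 Parameters

**Proviso.** In Sections 4–6, $d=2^L$ is a power of two larger than a suitable absolute constant, and $m\le7d^2$.

Let $b$ be the largest power of two not exceeding $d^{2/3}$, and let $k_*$ be the smallest power of two that is at least $d^{1/3}L^{15}$. The *scales* are the numbers $b,b/2,\dots,k_*$. For each scale $k$ put

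$$p_k=\frac{L^2}{k},\qquad x_k=\frac{Lb}{k},\qquad r_k=2x_k,\qquad M_k=L^8r_k.$$

Let $k_0,\dots,k_{N-1}$ list the scales in decreasing order, each repeated $16L^4$ times. Then

$$N\le16L^5,\qquad p_k\le\tfrac12,\qquad2L\le r_k\le d^{1/3}\le k_*.\tag{2}$$

Since $kM_kr_k=4L^{10}b^2/k$ and $b^2/k_*\le d/L^{15}$, we also have

$$\sum_{\ell<N}k_\ell M_{k_\ell}r_{k_\ell}\le\frac{128d}{L}\le\frac d8,\qquad M_{k_*}r_{k_*}\le\frac{d}{16k_*}.\tag{3}$$

### 4.2 The Potential

Let $v\subseteq G$ be a vertex. The *hidden dimension* $\delta(G,v)$ is $d$ minus the number of elements common to all vertices $u\subseteq G$ with $f(u)\ge f(v)$. For a scale $k$ and a set $Z\subseteq H$, define the *survival probability*

$$\Phi_k(G,v;Z)=\Pr\,[\,w(G\setminus R)>f(v)\,],$$

where $R$ is a $p_k$-random subset of $Z$.

**Definition 4.1 (Potential)** If $v$ is a maximum of $G$, put $\Psi(G,v)=-\infty$. Otherwise put

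$$\Psi(G,v)=\frac{L^3}{b}\,\delta(G,v)+8k_*\ln(|G|-d)+\sum_{k}\frac1{x_k}\log\frac{\Phi_k(G,v;H)}{(1-p_k)^d},$$

where the sum has one term for each scale. □

The algorithm never computes the potential.

**Lemma 4.2** *Let $h_0=\lceil33\,d^{1/3}L^{16}\rceil$, and suppose that $v$ is not a maximum of $G$.*

1. *We have $0\le\Psi(G,v)\le h_0$.*
2. *If $y\subseteq F\subseteq G$ and $f(y)\ge f(v)$, then either $\Psi(F,y)=-\infty$, or each term of $\Psi(F,y)$ is at most the corresponding term of $\Psi(G,v)$.*

**Proof.** A fixed better vertex avoids $R$ with probability $(1-p_k)^d$, and $|G|>d$. So all terms are nonnegative. The first is at most $2L^3d^{1/3}$, and the second is at most $8k_*\ln(7d^2)\le32\,d^{1/3}L^{16}$. Each of the at most $L$ remaining terms is at most $2p_kd/x_k\le4Ld^{1/3}$. The second claim follows from the definitions. □

### 4.3 Positions

Fix $G$ and a vertex $v\subseteq G$ that is not a maximum.

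**Definition 4.3 (Position)** A *position* is a pair $(F,A)$ with $v\subseteq F\subseteq G$ and $A\subseteq F\setminus v$. It is *$k$-clear* if

$$\Phi_k(F,v;H\setminus A)\le2^{x_k}\,\Phi_k(G,v;H).$$ □

The elements of $A$ are those that we may still delete. In a clear position, deletions outside $A$ already account for the progress recorded by $\Phi_k(G,v;H)$, so any progress due to deletions inside $A$ is new. A $k$-clear position stays $k$-clear when $F$ and $A$ shrink.

**Lemma 4.4 (Gain)** *Let $(F,A)$ be $k$-clear, let $y\subseteq F'\subseteq F$, and let $f(y)\ge f(v)$. If $\Phi_k(F',y;A)\le2^{-(a+1)x_k}$, then $\Psi(F',y)\le\Psi(G,v)-a$.*

**Proof.** A better vertex that avoids $R$ avoids both $R\cap A$ and $R\setminus A$, and these two sets are independent. Hence

$$\Phi_k(F',y;H)\le\Phi_k(F',y;A)\,\Phi_k(F,v;H\setminus A)\le2^{-ax_k}\,\Phi_k(G,v;H).$$

The claim follows from Lemma 4.2(2). □

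A *random partition* of $A$ into $K_1,\dots,K_k$ assigns every element to an independent uniform class. Given a position $(F,A)$, a partition of $A$, and sets $Q_c\subseteq K_c$, we define $k$ *children* $(F_c,A_c)$ by

$$F_c=(F\setminus K_c)\cup Q_c,\qquad A_c=A\setminus(K_c\cup Q_1\cup\dots\cup Q_k).\tag{4}$$

Thus child $c$ deletes the class $K_c$ except for $Q_c$, and protects all of $Q_1,\dots,Q_k$ from later deletion.

## 5 The Algorithm

The main procedure $\mathrm{Solve}(G,v,h)$ has an integer *budget* $h$. It is meant to succeed when $\Psi(G,v)\le h$. Whatever the budget, it returns either a maximum of $G$ or $v$ itself.

The algorithm $\mathrm{Max}_d$ calls $\mathrm{Solve}(H,v_0,h_0)$ with an arbitrary vertex $v_0$. For the finitely many powers of two excluded by the proviso, $\mathrm{Max}_d$ simply makes improving switches until none is left.

```
Algorithm 1: Main Procedure
Solve(G, v, h)
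(1)  if v is a maximum of G, or h < 0, return v
(2)  if |G| − d ≤ d/2
(3)     run Max_{d/2} twice on G; return a maximum if found, else v
(4)  repeat 2d times
(5)     R ← a p_b-random subset of G \ v;  F ← G \ R
(6)     y ← Sample(F, F \ v, 0)
(7)     foreach e ∈ R, in uniformly random order
(8)        F ← F + e
(9)        if y has a better neighbor u ⊆ F, then y ← Solve(F, u, h − 1)
(10)    if y is a maximum of G, return y
(11) return v
```

On line (3), at least $d/2$ coordinates of $G$ have a single element. Omitting $d/2$ of them leaves a hyperstructure of dimension $d/2$ with at most $d$ facets, to which $\mathrm{Max}_{d/2}$ applies.

The next two procedures use the values $v$ and $h$ of the enclosing call of Solve. The procedure Sample takes a position $(F,A)$ and a *level* $\ell$, and tries to find a maximum of $F$.

```
Algorithm 2: Solving a Position
Sample(F, A, ℓ)
(1)  if ℓ = N, return Solve(F, v, h − 1)
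(2)  k ← k_ℓ;  List ← (v)
(3)  repeat d times                                        [a trial]
(4)     draw a random partition K_1, ..., K_k of A
(5)     foreach c:  𝒥_c ← { J ⊆ K_c : |J| ≤ r_k }
(6)     repeat d times, stopping once some 𝒥_c is empty    [a round]
(7)        foreach c:  Q_c ← union of M_k independent uniform members of 𝒥_c
(8)        foreach c, with the child (F_c, A_c) of equation (4)
(9)           y ← Sample(F_c, A_c, ℓ + 1)
(10)          if y is a maximum of F_c
(11)             foreach entry z[I] of the table Extend(F_c, K_c, r_k, y)
(12)                remove I from 𝒥_c if present; append z[I] to List
(13) while List has at least three entries
(14)    take three entries, and let y, y' be a closest pair among them
(15)    replace y and y' by Solve(y ∪ y', y, h − k_*)
(16) foreach y in List
(17)    u ← Solve(F, y, h − 1);  if u is a maximum of F, return u
(18) return v
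```

The procedure Extend tries to put back every small subset of a class. There are more large subsets than small ones, so large subsets receive smaller budgets.

```
Algorithm 3: Putting Back Small Sets
Extend(F, K, r, y)
(1)  z[∅] ← y
(2)  foreach I ⊆ K with 1 ≤ |I| ≤ r, in order of increasing size
(3)     foreach proper subset I' of I for which z[I'] is defined
(4)        u ← Solve(F ∪ I, z[I'], h − |I|)
(5)        if u is a maximum of F ∪ I, then z[I] ← u
(6)  return the table z
```

## 6 Correctness

In Sections 6.1 and 6.2 we fix a call $\mathrm{Solve}(G,v,h)$ that reaches line (4). Thus $v$ is not a maximum, and $s=|G|-d$ exceeds $d/2$.

### 6.1 The Deletion Game

The sets $Q_c$ depend on $f$ and on the earlier rounds in a complicated way. We therefore let an opponent choose them. A *move* from a position $(F,A)$ at level $\ell<N$, with $k=k_\ell$, has three steps.

1. A random partition $K_1,\dots,K_k$ of $A$ is drawn.
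2. The opponent sees it and chooses sets $Q_c\subseteq K_c$ with $|Q_c|\le M_kr_k$.
3. An independent uniform $c\in\{1,\dots,k\}$ is drawn, and play continues from $(F_c,A_c)$ at level $\ell+1$.

The moves of one scale make the position clear for the next scale.

**Lemma 6.1 (Clearing)** *Let $k>k_*$ be a scale. From any position, and against any strategy of the opponent, the $16L^4$ moves of scale $k$ lead to a $(k/2)$-clear position with probability at least $1-2/d$.*

**Proof.** Let $n=16L^2$, and define $\tau$ by $(1-\tau)^n=1-p_{k/2}$. Then $\tau\le2p_{k/2}/n=1/(4k)$. Give each $e\in H$ a counter $n_e$, initially $n$. For a vector $\mathbf n$ of counters put

$$\Gamma(F,\mathbf n)=\Pr[\,w(F\setminus R)>f(v)\,],$$

where $R$ contains each $e$ independently with probability $1-(1-\tau)^{n_e}$. Initially $\Gamma\le\Phi_{k/2}(G,v;H)$. To *charge* $e$ is to decrease its counter by one. If $n_e\ge1$ and charging $e$ turns $\mathbf n$ into $\mathbf n'$, then

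$$\Gamma(F,\mathbf n)=\tau\,\Gamma(F-e,\mathbf n')+(1-\tau)\,\Gamma(F,\mathbf n').\tag{5}$$

Divide the moves into $n$ stages of $L^2$ moves each. Before a move, let $Y$ be the set of elements of the current $A$ not yet charged in this stage. Condition on the play so far, and let $S=(K_c\setminus Q_c)\cap Y$ be the part of $Y$ that the move deletes. Reveal $S$ one element of $Y$ at a time, in a fixed order, and define $\pi_e$ as in Lemma 3.3. Charge $e$ if $\pi_e\ge1/(4k)$. Each element is charged at most once per stage, so the counters remain nonnegative.

*1. The expectation of $\Gamma$ does not increase.* Whether $e$ is charged is determined by what was revealed before $e$. A charged element is deleted with conditional probability at least $\tau$, so (5) and monotonicity in $F$ show that this step does not increase the expectation. Deleting an uncharged element cannot increase $\Gamma$. Neither can the deletions outside $Y$, which we perform after the scan. By Markov's inequality, after the last move

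$$\Gamma\le2^{x_{k/2}}\,\Phi_{k/2}(G,v;H),\tag{6}$$

except with probability $2^{-x_{k/2}}\le1/d$.

*2. Each stage is likely to empty $Y$.* Let $Q=Q_1\cup\dots\cup Q_k$. The elements of $Q$ leave $A$. So if $\mathbb E|Y\setminus Q|<|Y|/2$, the move at least halves $|Y|$ in expectation. Otherwise, since $c$ is uniform and independent,

$$\mathbb E|S|=\frac{\mathbb E|Y\setminus Q|}{k}\in\Big[\frac{|Y|}{2k},\frac{|Y|}{k}\Big].$$

Moreover, $\Pr[S=T]\le\Pr[T\subseteq K_c]=k^{-|T|}$ for all $T\subseteq Y$. By Lemma 3.3, at least $2^{-27}|Y|$ elements are charged in expectation. In both cases the expected size of $Y$ is multiplied by at most $1-2^{-27}$. A stage therefore ends with $Y\ne\emptyset$ with probability at most $7d^2(1-2^{-27})^{L^2}\le d^{-2}$. With probability at least $1-1/d$, every stage ends with $Y=\emptyset$.

In that event all elements of the final set $A$ have counter 0, while all other counters are at most $n$. So the final position satisfies $\Phi_{k/2}(F,v;H\setminus A)\le\Gamma$. Together with (6), this proves the lemma. □

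**Definition 6.2 (Safe and Good Positions)** Let $\eta=L^{-6}$. A position at level $\ell<N$ is *safe* if it is $k_\ell$-clear. A position $(F,A)$ at level $N$ is *safe* if $|F|-d\le(1-\frac1{8k_*})s$.

*Good* positions are defined by downward induction on the level. At level $N$, good means safe. At level $\ell<N$, call a partition *favorable* if, for every choice of the opponent, at least $\eta k_\ell$ of the children are good. The position is good if it is safe and a random partition is favorable with probability at least $\eta$. □

**Lemma 6.3** *Every safe position of the form $(F,F\setminus v)$ at level 0 is good.*

**Proof.** We first show that, against any opponent, all positions of the play are safe with probability at least $1-(2L+1)/d$. Clearness is preserved by moves. So the levels of the first scale are safe, and by Lemma 6.1 all levels below $N$ are safe except with probability $2L/d$.

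Let $(F',A')$ be the position before the last move. If $|F'|-d\le7s/8$, the last position is safe. Suppose instead that $|F'|-d>7s/8$. Every element of $F'\setminus(v\cup A')$ belonged to some set chosen by the opponent. By (3) there are at most $d/8\le s/4$ such elements, so $|A'|\ge s/2$. By the Chernoff bound, the class chosen in the last move has at least $s/(4k_*)$ elements, except with probability $\exp(-s/(16k_*))\le1/d$. By (3), at most $s/(8k_*)$ of them are put back, and the last position is safe.

Now suppose that the initial position is not good. Whenever the partition is not favorable, let the opponent choose sets for which fewer than $\eta k_\ell$ children are good. Then a move from a position that is safe but not good reaches a good position with probability at most $2\eta$. If all positions are safe, the last one is good, so such a move must occur. Hence

$$1-(2L+1)/d\le2\eta N\le32/L,$$

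which is false for large $d$. □

### 6.2 Good Positions Are Solved

Say that a call of Solve or Sample *succeeds* if it returns a maximum of its first argument.

**Lemma 6.4** *Suppose that $\Psi(G,v)\le h$, and that every call $\mathrm{Solve}(G',v',h')$ with $\Psi(G',v')\le h'<h$ succeeds with probability at least $1-2^{-d}$. If $(F,A)$ is good at level $\ell$, then $\mathrm{Sample}(F,A,\ell)$ succeeds with probability at least $1/2$.*

**Proof.** We use downward induction on $\ell$. At level $N$, safety and Lemma 4.2(2) give

$$\Psi(F,v)\le h+8k_*\ln\Big(1-\frac1{8k_*}\Big)\le h-1,$$

and the hypothesis applies.

Let $\ell<N$, and write $k=k_\ell$, $x=x_k$, $r=r_k$, $M=M_k$. Apply Lemma 3.2 to $\omega(Z)=w((F\setminus A)\cup Z)$ with $q=1/k$, $p=p_k$, and $n=3L$. Call a partition *regular* if every class has the property of that lemma for every $a=2^jr$ with $j\ge0$. A random partition is irregular with probability at most $2k\,2^{-r}\le2/d$. So with probability at least $\eta/2$, a trial draws a partition that is both regular and favorable. Fix such a trial.

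*1. Most candidates are tame.* Consider a round, conditioned on the earlier ones, and a class $K_c$. Define $\beta_a$ by the function $T\mapsto w((F\setminus K_c)\cup T)$ on the subsets of $K_c$. For $J\in\mathcal J_c$ and $0\le j\le L$, put

$$I_j=\bigcup_{i=0}^{j}\big(\beta_{2^ir}(Q_c\cup J)\setminus Q_c\big)\subseteq J.$$

Call $J$ *tame* if $|I_j|<2^j$ for all these $j$. Call $Q_c$ *useful* if at least half of the members of $\mathcal J_c$ are tame.

For an independent uniform $J\in\mathcal J_c$, Lemma 3.1 gives $\mathbb E|I_j|\le2^{j+1}r/M=2^{j+1}L^{-8}$. We now apply Markov's inequality three times. The set $J$ fails to be tame with probability at most $2(L+1)L^{-8}\le4L^{-7}$. Hence $Q_c$ fails to be useful with probability at most $8L^{-7}$. Hence the probability that $\eta k$ or more of the sets $Q_c$ are not useful is at most $8/L\le1/2$.

The partition is favorable. So with probability at least $1/2$ there is an index $c$ for which $Q_c$ is useful and $(F_c,A_c)$ is good.

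*2. Tame candidates are removed.* Suppose that line (9) succeeds for $c$, and let $J\in\mathcal J_c$ be tame. Put $I_{L+1}=J$. Then

$$\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_{L+1}=J,\qquad|I_{j+1}|\le2^{j+1}-1\quad(0\le j\le L),$$

where the case $j=L$ uses $|J|\le r\le d$.

Suppose that Extend has defined $z=z[I_j]$, a maximum of $F_c\cup I_j$, and that $I_{j+1}\ne I_j$. The set $Q_c\cup I_j$ contains $\beta_{2^jr}(Q_c\cup J)$. Therefore $w((F\setminus K_c)\cup T)\le f(z)$ for all $T\subseteq Q_c\cup J$ with $|T|\le2^jr$. Regularity, with $X=Q_c\cup J$, gives

$$\Phi_k(F_c\cup I_{j+1},z;A)\le\Phi_k(F_c\cup J,z;A)\le2^{-2^jr}=2^{-2^{j+1}x}.$$

The position $(F,A)$ is $k$-clear, and $f(z)\ge f(v)$ because $v\subseteq F_c$. By Lemma 4.4,

$$\Psi(F_c\cup I_{j+1},z)\le h-(2^{j+1}-1)\le h-|I_{j+1}|.$$

So the call made by Extend for $I=I_{j+1}$ and $I'=I_j$ succeeds with probability at least $1-2^{-d}$. It follows that $J$ is removed from $\mathcal J_c$ with probability at least $1-(L+1)2^{-d}\ge1/2$.

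*3. Some family becomes empty.* Let $\Pi=\prod_c|\mathcal J_c|$. In each round, an index $c$ as in step 1 exists with probability at least $1/2$. For the least such index, line (9) succeeds with probability at least $1/2$ by induction. By step 2, at least a quarter of $\mathcal J_c$ is then removed in expectation. No family ever grows, so a round multiplies the expectation of $\Pi$ by at most $15/16$.

Initially $\ln\Pi\le kr\ln(m+1)=O(L^2d^{2/3})$. Since $\Pi$ is a nonnegative integer, it is zero after at most $d$ rounds with probability at least $1/2$.

Thus each trial, with probability at least $\eta/4$, has a regular partition and empties some $\mathcal J_c$. This happens in at least one of the $d$ trials, except with probability $\exp(-\eta d/4)\le1/4$. In that trial, for every $J\subseteq K_c$ with $|J|\le r$, the list receives a vertex of value at least $w((F\setminus K_c)\cup J)$. Let $t$ be the largest value in the list when line (13) is first reached. Regularity, with $X=K_c$ and $a=r$, shows that every vertex $y\subseteq F$ with $f(y)\ge t$ has $\Phi_k(F,y;A)\le2^{-2x}$. By Lemma 4.4,

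$$\Psi(F,y)\le h-1\quad\text{whenever } y\subseteq F\text{ and }f(y)\ge t.\tag{7}$$

*4. Merging preserves the best value.* Consider three vertices of $G$. A coordinate in which $G$ has $n_j$ elements contributes at most $2(n_j-1)$ to the sum of their pairwise distances: it contributes 0 if $n_j=1$, at most 2 if $n_j=2$, and at most 3 otherwise. Since $\sum_j(n_j-1)=s$, the pair chosen on line (14) satisfies $|y\cup y'|-d\le2s/3$. Every entry of the list lies in $F$ and has value at least $f(v)$. By Lemma 4.2(2),

$$\Psi(y\cup y',y)\le h+8k_*\ln(2/3)\le h-k_*.$$

So each call on line (15) succeeds with probability at least $1-2^{-d}$, and then returns a vertex at least as good as both $y$ and $y'$.

The list has at most $1+d^3(m+1)^r=2^{o(d)}$ entries. With probability $1-o(1)$, all merges succeed. One of the remaining entries then has value at least $t$, and by (7) its call on line (17) succeeds with probability at least $1-2^{-d}$. The total failure probability is at most $1/4+o(1)\le1/2$. □

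### 6.3 Correctness of the Main Procedure

**Theorem 6.5** *If $\Psi(G,v)\le h$, then $\mathrm{Solve}(G,v,h)$ succeeds with probability at least $1-2^{-d}$. In particular, $\mathrm{Max}_d$ finds a maximum with probability at least $1-2^{-d}$.*

**Proof.** The second claim follows from the first by Lemma 4.2(1). We prove the first by induction on $d$ and, for fixed $d$, on $h$.

If $h<0$, then $v$ is a maximum by Lemma 4.2(1). Whenever $v$ is a maximum, line (1) succeeds. Line (3) fails with probability at most $(2^{-d/2})^2$. It remains to consider calls that reach line (4). Since $(2/3)^{2d}\le2^{-d}$, it suffices to show that one iteration of the loop succeeds with probability at least $1/3$. Let $s=|G|-d$.

For the set $F=G\setminus R$ on line (5), the quantity $\Phi_b(F,v;H\setminus(F\setminus v))$ is the survival probability under a further random deletion inside $v$. Its expectation over $R$ is $\Phi_b(G,v;H)$. By Markov's inequality, $(F,F\setminus v)$ is $b$-clear except with probability $2^{-x_b}=1/d$. In that case it is good by Lemma 6.3.

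Next consider lines (7)–(9). For $v\subseteq F\subseteq G$, call $e\in F\setminus v$ *extreme* if $w(F-e)<w(F)$. The *rank* of an extreme $e$ is the number of extreme $e'$ with $w(F-e')\le w(F-e)$. Call $e$ *bad for $F$* if it is extreme and has rank less than $b/L^3$. At most $b/L^3$ elements are bad for $F$.

Condition on $|R|=n\le s/2$. In each step of the loop, given the set $F$ after line (8), the element just added is uniform in $F\setminus v$, a set of size at least $s/2$. So some step adds a bad element with probability at most $2nb/(sL^3)$. Since $\mathbb E|R|=p_bs$, the unconditional probability of a bad step is at most

$$\Pr[\,|R|>s/2\,]+\frac{2p_bb}{L^3}\le2p_b+\frac2L=o(1).$$

Fix $R$ and its order so that the initial position is good and no step is bad. By Lemma 6.4, line (6) succeeds with probability at least $1/2$. Suppose that on line (9) the vertex $y$ is a maximum of $F-e$. If it has no better neighbor in $F$, it is a maximum of $F$.

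Otherwise $e$ is extreme, its rank is at least $b/L^3$, and $f(u)>w(F-e)$. Each $e'$ counted in the rank then belongs to every vertex of $F$ of value at least $f(u)$. So do the common elements counted in $\delta(G,v)$. The former lie outside $v$ and the latter inside $v$. Hence $\delta(F,u)\le\delta(G,v)-b/L^3$, and $\Psi(F,u)\le h-1$ by Lemma 4.2(2). By induction, the call on line (9) fails with probability at most $2^{-d}$.

There are at most $m$ such calls, so the iteration succeeds with probability at least $1/2-o(1)\ge1/3$. □

## 7 Complexity

The running time is controlled by the budgets, whether or not the calls succeed.

**Lemma 7.1** *Let $d\ge2$ be a power of two and $m\le7d^2$. The worst-case running time of $\mathrm{Max}_d$ is $2^{O(d^{1/3}\log^{22}d)}$.*

**Proof.** We may assume that $d$ is large. Consider one call of Solve with budget $h$. We count the calls of Solve that it makes directly, that is, by itself or through Sample and Extend. Their budgets are $h-i$ with $1\le i\le k_*$, by (2).

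Each call of Sample makes at most $d^3$ calls at the next level, so there are at most $d^{3N+2}$ calls of Sample. Each of them makes

- at most $d^3(2m)^i$ calls with budget $h-i$ through Extend,
- at most $d^3(2m)^{k_*}$ calls with budget $h-k_*$ while merging, and
- at most two further calls with budget $h-1$.

Line (9) of Solve adds at most $2dm$ calls with budget $h-1$. Since $2m\le d^3$, the number of direct calls with budget $h-i$ is at most $B^i$, where

$$B=d^{3N+9}=2^{O(L^6)}.$$

A positive integer $t$ can be written as an ordered sum of positive integers in at most $2^t$ ways. The whole recursion therefore contains at most $(2B)^t$ calls with budget $h_0-t$. No budget is below $-k_*$, so there are at most $(2B)^{h_0+k_*+1}$ calls in all.

Let $\mathrm{Time}(d)$ be the worst-case running time of $\mathrm{Max}_d$. Apart from its direct calls, a call takes time at most $B^{k_*}\mathrm{poly}(d)+2\,\mathrm{Time}(d/2)$. Since $k_*\le h_0=O(d^{1/3}L^{16})$,

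$$\log\mathrm{Time}(d)\le\log\mathrm{Time}(d/2)+O(d^{1/3}L^{22}).$$

Summing over $d,d/2,d/4,\dots$ proves the lemma. □

We can now state the main result.

**Theorem 7.2** *There is a randomized algorithm that finds a maximum of any RLG-function, with values in any partially ordered set, on a hyperstructure of dimension $d\ge2$ with $m$ facets. It accesses the function only by comparing neighbors, and its answer is always correct. The expected number of comparisons is*

$$O(dm\log m)+2^{O(d^{1/3}\log^{22}d)}\log m,$$

*and the expected running time, with unit-cost comparisons, is $2^{O(d^{1/3}\log^{22}d)}\cdot\mathrm{poly}(m)$.*

**Proof.** Add coordinates with a single element until $d$ is a power of two. This at most doubles $d$ and $m$. Apply Lemma 2.4. To solve a substructure with at most $7d^2$ facets, run $\mathrm{Max}_d$ until its output is a maximum, which can be tested. By Theorem 6.5 the expected number of runs is at most two, and Lemma 7.1 bounds the time of each. □

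The theorem covers the CU- and CLG-functions of [3], since these are RLG. It also covers orientations. An *acyclic unique sink orientation* of a hyperstructure, or grid, directs the edge between every two neighbors so that there is no directed cycle and every substructure has exactly one sink.

**Corollary 7.3** *The sink of an acyclic unique sink orientation of a grid of dimension $d\ge2$ with $m$ facets can be found within the bounds of Theorem 7.2, with edge queries in place of comparisons. On the $d$-cube, the expected time and the expected number of queries are $2^{O(d^{1/3}\log^{22}d)}$.*

**Proof.** Let $f$ be a numbering of the vertices that increases along every edge. In any substructure the vertex with the largest number is a sink, and so it is the only sink. Thus $f$ is RLG, and comparing two neighbors is the same as querying their edge. □

## 8 Conclusions

We showed that RLG-functions can be maximized, by comparisons of neighbors alone, in expected time $2^{O(d^{1/3}\log^{22}d)}\cdot\mathrm{poly}(m)$. This lowers the exponent in the bound of [3], and in its later refinements for cubes and grids, from $1/2$ to $1/3$.

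The value $1/3$ comes from a balance of three quantities. Up to logarithmic factors, deleting a $1/k$ fraction of the choices can be repeated $k$ times. Lowering the survival probability by a factor $2^r$ can be repeated $d/(kr)$ times. Enumerating the candidates contributes $r$ to the exponent. The product of these three quantities is $d$, so a different choice of parameters cannot improve the exponent of this method.

A large gap remains between our bound and the lower bound $d^{\Omega(\log d)}$ of [2]. Our proof uses the product structure only to merge vertices and to halve the dimension. It is open whether a stronger use of that structure gives an exponent below $1/3$.
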